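# A 1.921-Competitive Deterministic Algorithm for Scheduling with Non-Uniform Testing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduling with testing, a job is either run untested for the duration of a known upper limit, or it is tested first, which reveals a processing time that may be shorter. Albers and Eckl introduced job-dependent testing times and gave a deterministic 4-competitive algorithm for minimizing the sum of completion times on a single machine. Later work lowered the ratio to 2.3166, and to 2.1523 with randomization. We present a deterministic 1.921-competitive algorithm for the same problem. The guarantee holds for all testing times and upper limits and for every number of jobs, with no additive term. No deterministic algorithm can achieve a ratio below 1.86, even with unit testing times. Our algorithm compares the total delay that a test would cause with a growing budget. The analysis cuts the schedule into layers whose worst case can be bounded by hand, and it is tight for this algorithm to within 0.001.

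## 1 Introduction

Information about the duration of a task often has to be paid for. A diagnosis may show that a repair is easy, and a code optimizer may shorten the running time of a program. Both occupy the resource that is needed for the task itself, and both may turn out to be useless. Problems in which uncertain input can be queried at a cost are studied under the name of *explorable uncertainty*, which goes back to Kahan [8].

Dürr, Erlebach, Megow and Meißner [5] brought this idea to single-machine scheduling, with tests of unit length. In applications, the effort of a test usually depends on the job. Albers and Eckl [1] therefore allowed arbitrary testing times.

Their algorithm and its successors [3, 9, 10] give each operation a priority that depends only on its own job. However, the damage done by a test also depends on how many jobs have to wait for it. We show that taking this number into account brings the competitive ratio close to the known lower bound.

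### 1.1 Problem Statement

There are $n$ jobs, all available at time $0$, and one machine. For each job $j$ the algorithm knows an upper limit $u_j\ge0$ and a testing time $t_j\ge 0$. It may execute $j$ untested in time $u_j$. Alternatively, it may spend time $t_j$ on a test, learn the processing time $p_j\in[0,u_j]$, and execute $j$ in time $p_j$ at any later point. Tests and executions are not interrupted. The objective is the unweighted sum of completion times $\sum_j C_j$.

An offline optimum knows all $p_j$. It spends time $\rho_j:=\min(u_j,t_j+p_j)$ on job $j$ and orders the jobs by non-decreasing $\rho_j$. Its value is therefore

$$
\mathrm{OPT}=\sum_{1\le i\le j\le n}\min(\rho_i,\rho_j). \tag{1}
$$

An algorithm is *$R$-competitive* if its value satisfies $\mathrm{ALG}\le R\cdot\mathrm{OPT}$ on every instance. We write $\varphi=(1+\sqrt5)/2$ for the golden ratio, so $1+1/\varphi=\varphi$.

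### 1.2 Related Work

For unit testing times, Dürr et al. [5] gave a deterministic 2-competitive algorithm and a lower bound of 1.8546. Their randomized upper and lower bounds are 1.7453 and 1.6257. If in addition all upper limits are equal, they obtained the deterministic ratio 1.9338. For this special case, Rozhoň [11] recently determined the optimal asymptotic ratio as a function of the common upper limit. Its maximum for deterministic algorithms is $1.86\ldots$, which is a lower bound for our problem as well.

For arbitrary testing times, Albers and Eckl [1] proved the ratios 4 (deterministic), 3.3794 (randomized) and $2\varphi$ (deterministic with preemption). Gong, Chen and Hayashi [7] reached $2\varphi$ without preemption. Liu, Liu, Wong and Zhang [10] obtained 2.3166 deterministically and 2.1523 with randomization by bounding the mutual delay of each pair of jobs. The full version of their work, with Krekelberg, is [9]. These are the best published ratios that we know of. Buld and Schulz [3] extended both to weighted jobs. The two deterministic algorithm families behind these results, $(\alpha,\beta)$-SORT and $(\alpha,\beta)$-PCP, cannot be better than 2-competitive for any choice of parameters [1, 3].

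The variant in which every job must be tested is treated in [2, 4, 11]. For explorable uncertainty outside scheduling, see the survey [6].

### 1.3 Contribution

We give a deterministic polynomial-time algorithm that is 1.921-competitive for the problem of Section 1.1. Table 1 compares this with earlier bounds. The new ratio is also smaller than the randomized ratio 2.1523 of [10]. We do not determine the optimal ratio, but we confine it to an interval of length at most $0.061$.

**Table 1.** Deterministic ratios for $\sum C_j$ on a single machine with arbitrary upper limits.

| Setting | Previous | This paper | Lower bound |
|---|---|---|---|
| General tests | 4 [1], 2.3166 [10] | **1.921** | $1.86\ldots$ [11] |
| General tests, preemptive | 3.2361 [1], 2.3166 [10] | **1.921** | 1.8546 [1] |
| Unit tests | 2 [5] | **1.921** | $1.86\ldots$ [11] |

Several ingredients come from earlier work. We test a job exactly if $u_j\ge\varphi t_j$, as in [1, 5, 10]. Ranking a tested job by its total time rather than by $p_j$ alone is an idea of [7, 10]. Charging an operation once for every unfinished job is standard, see e.g. [11]. On jobs with equal testing times and equal upper limits, our algorithm may complete an initial fraction of the jobs regardless of the test outcomes before it starts to defer long ones. This resembles the algorithm UTE of [5] and its extension in [11].

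The new ingredients are the budget rule that decides when a test is run, and an analysis that replaces pairs of jobs by layers of the whole schedule. Within a layer, the individual testing times disappear and only a lower bound on the sizes of short jobs remains.

Section 2 presents the algorithm and proves its ratio. Section 3 records consequences for preemption and the makespan, and Section 4 lists open problems. The appendix contains a nearly matching instance for the algorithm and the deferred proofs.

## 2 Deterministic Setting

We first describe the algorithm. We then reduce its analysis to an inequality for a single layer, which is proved in Section 2.3. Throughout, $R:=1.921$.

### 2.1 The Golden Budget Algorithm

The jobs are split into a set $T$ of jobs that will be tested and a set $N$ of jobs that will run untested. Every unfinished job has a key $\sigma_j$. The algorithm maintains the number $W$ of unfinished jobs, a *level* $L$ and a *budget* $B$. A job is due when the level reaches its key. Its test is run earlier if the total delay $t_jW$ caused by the test fits into the budget.

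> **Algorithm 1: Golden Budget**
>
> Let $T=\{j: u_j\ge\varphi t_j\}$ and let $N$ contain all other jobs.
>
> Set $\sigma_j\leftarrow u_j$ for $j\in T$ and $\sigma_j\leftarrow\min(t_j,u_j)$ for $j\in N$. Set $L\leftarrow0$ and $B\leftarrow0$.
>
> While the number $W$ of unfinished jobs is positive, apply the first applicable rule.
>
> **Rule 1.** If some untested $j\in T$ has $t_jW\le B$, test such a job with smallest $t_j$. If $t_j+p_j\le L$, execute it at once. Otherwise set $\sigma_j\leftarrow\min(u_j,t_j+p_j)$.
>
> **Rule 2.** If some unfinished $j$ has $\sigma_j=L$, choose one such job. If it is an untested job of $T$, test it. Then execute it.
>
> **Rule 3.** Increase $L$ by $\delta$ and $B$ by $\frac{2W+1}{5}\delta$, where $\delta>0$ is the smallest value that makes Rule 1 or Rule 2 applicable.

The budget is a limit for each single test and is not used up. Thus $L$ and $B$ never decrease, and only Rule 3 changes them. Rule 3 takes no machine time.

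All three rules preserve the invariant that $L\le\sigma_j$ for every unfinished job, so $\delta$ is well defined. Rules 1 and 2 are each applied at most once per job, and Rule 3 is never applied twice in a row. Hence there are at most $4n$ iterations.

### 2.2 Proof of 1.921-Competitiveness

**Theorem 1.** *For arbitrary testing times and upper limits, Golden Budget is $1.921$-competitive for minimizing the sum of completion times on a single machine.*

*Proof.* Number the jobs in reverse order of completion, so that job $w$ is executed while $W=w$. Let $L_w$ and $B_w$ be the level and the budget at that moment. Then $L_1\ge\dots\ge L_n$.

A test or execution of length $q$ that starts while $W$ jobs are unfinished adds $qW$ to the objective. Let $c_w$ be the total amount added by the operations of job $w$, so that $\mathrm{ALG}=\sum_w c_w$.

Call job $w$ *short* if it is tested and $t_w+p_w\le L$ holds at the time of its test. A short job is executed directly after its test. All other jobs are called *long*, and they are executed by Rule 2. The following proposition, proved in Appendix B.1, collects what we need to know about single jobs.

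**Proposition 1.**

*(a) If $w$ is long, then $\rho_w\ge L_w$ and $c_w\le wL_w+\max(B_w,\,wL_w/\varphi)$.*

*(b) If $w$ is short, then $t_w\le\rho_w\le L_w$ and $c_w=w\rho_w$.*

*(c) Let $w$ be short. If Rule 2 or Rule 3 is applied with $W=v$ in some iteration before the one that tests $w$, then $t_w\ge B_w/v$.*

By part (c), each long job that the algorithm completes certifies a lower bound on the sizes of all later short jobs. The next definition expresses this in normalized form.

**Definition 1.** *Let $m\ge1$ be an integer, and put*

$$
M=m+\tfrac12,\qquad b=\tfrac25M,\qquad h(w)=\max(b,\,w/\varphi).
$$

*A* layer of size $m$ *consists of slots $1,\dots,m$, each labelled long or short, and sizes $x_1,\dots,x_m\in[0,1]$. Let $\lambda(w)$ be the smallest long slot larger than $w$, or $m$ if there is none. The sizes must satisfy*

$$
x_w=1\ \text{ for long } w,\qquad x_w\ge\min\bigl(1,\,b/\lambda(w)\bigr)\ \text{ for short } w .
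$$

*The two values of the layer are*

$$
\mathrm{alg}=\sum_{w\text{ long}}\bigl(w+h(w)\bigr)+\sum_{w\text{ short}}w\,x_w,
\qquad
\mathrm{opt}=\sum_{1\le v\le w\le m}\min(x_v,x_w).
$$

**Lemma 1 (Layer Lemma).** *Every layer satisfies $\mathrm{alg}\le R\cdot\mathrm{opt}$.*

We prove the lemma in Section 2.3. To apply it, we construct one layer for every $\ell\in[0,L_1)$.

The jobs with $L_w>\ell$ are $1,\dots,m(\ell)$ for some $m(\ell)\ge1$. They form the slots of layer $\ell$ and keep their labels. Write $b_\ell$, $h_\ell$ and $\lambda_\ell$ for the quantities of Definition 1 in this layer. Exactly one application of Rule 3 raises the level from at most $\ell$ to more than $\ell$, and it has $W=m(\ell)$. Since $b_\ell=(2m(\ell)+1)/5$, we obtain

$$
B_w=\int_0^{L_w}b_\ell\,d\ell. \tag{2}
$$

We now choose the sizes $x_w(\ell)$ for $\ell<L_w$. Jobs with $L_w=0$ belong to no layer, and they have $c_w=0$ by Proposition 1 and (2).

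For a long job let $x_w(\ell)=1$. Proposition 1(a) and (2) give

$$
\int_0^{L_w}x_w(\ell)\,d\ell\le\rho_w,\qquad c_w\le\int_0^{L_w}\bigl(w+h_\ell(w)\bigr)\,d\ell. \tag{3}
$$

Next let $w$ be short and $\ell<L_w$. There are two possibilities for $\lambda_\ell(w)$. It may be a long job larger than $w$, which was executed by Rule 2 before the test of $w$. Otherwise it equals $m(\ell)$, the value of $W$ in an application of Rule 3 before the test of $w$. In both cases Proposition 1(b),(c) yield $\rho_w\ge B_w/\lambda_\ell(w)$. This holds for every $\ell<L_w$. With $z_w(\ell):=\min(1,b_\ell/\lambda_\ell(w))$ we therefore have

$$
\int_0^{L_w}z_w(\ell)\,d\ell\;\le\;\frac{B_w}{\min_{\ell<L_w}\lambda_\ell(w)}\;\le\;\rho_w\;\le\;L_w .
$$

Hence there is a $\tau_w\in[0,1]$ for which the sizes $x_w(\ell):=(1-\tau_w)z_w(\ell)+\tau_w$ satisfy

$$
\int_0^{L_w}x_w(\ell)\,d\ell=\rho_w,\qquad c_w=\int_0^{L_w}w\,x_w(\ell)\,d\ell. \tag{4}
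$$

These sizes meet the conditions of Definition 1. Denote the values of layer $\ell$ by $\mathrm{alg}(\ell)$ and $\mathrm{opt}(\ell)$. Summing the bounds on $c_w$ in (3) and (4) shows that $\mathrm{ALG}\le\int_0^{L_1}\mathrm{alg}(\ell)\,d\ell$. For $v\le w$ we have $L_v\ge L_w$, so (3) and (4) also give

$$
\int_0^{L_w}\min\bigl(x_v(\ell),x_w(\ell)\bigr)\,d\ell\le\min(\rho_v,\rho_w).
$$

Summing over all $v\le w$ and using (1) yields $\int_0^{L_1}\mathrm{opt}(\ell)\,d\ell\le\mathrm{OPT}$. By the Layer Lemma,

$$
\mathrm{ALG}\le\int_0^{L_1}\mathrm{alg}(\ell)\,d\ell\le R\int_0^{L_1}\mathrm{opt}(\ell)\,d\ell\le R\cdot\mathrm{OPT}. \qquad\square
$$

Little is lost in this analysis. Appendix A shows that Golden Budget is not $1.9204$-competitive.

### 2.3 Proof of the Layer Lemma

We start from the layer in which all slots are long and measure how much of its slack the short slots can consume. This slack is

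$$
S:=(R-1)\frac{m(m+1)}2-\sum_{w=1}^m h(w).
$$

The function $h$ is convex and $\frac12\le\varphi b\le M$, so

$$
\sum_{w=1}^m h(w)\le\int_{1/2}^M h(w)\,dw=b\bigl(M-\tfrac12\bigr)+\frac{(M-\varphi b)^2}{2\varphi}\le0.4385M^2-0.2M .
$$

With $m(m+1)=M^2-\frac14$ and $M\ge\frac32$, it follows that

$$
S\ge0.022M^2+0.2M-0.116>0. \tag{5}
$$

For an arbitrary layer put $a_w=1-x_w$. From $\min(x_v,x_w)=1-a_v-a_w+\min(a_v,a_w)$ we get

$$
\mathrm{opt}=\frac{m(m+1)}2-m\sum_w a_w+\sum_{v<w}\min(a_v,a_w).
$$

Consequently $R\cdot\mathrm{opt}-\mathrm{alg}=S-V$, where

$$
V:=\sum_{w\text{ short}}\bigl(a_w(Rm-w)-h(w)\bigr)-R\sum_{v<w}\min(a_v,a_w).
$$

We have to show $V\le S$. For fixed labels, $V$ is a convex function of the $a_w$. For each short slot, $a_w$ ranges over the interval from $0$ to $\max(0,1-b/\lambda(w))$. We may therefore assume that each $a_w$ is an endpoint of its interval. Call a slot *active* if $a_w>0$.

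A *block* is a maximal run of consecutive short slots. The value $\lambda(w)$ is the same for all slots of a block $K$. Hence its active slots share one value $a_K$, and

$$
a_K\le1-\frac bm=0.6-\frac{0.2}{m}. \tag{6}
$$

Let $s_K$ be the number of active slots in $K$, and put $a_K=0$ if there are none. Define the *value* of the block as

$$
V_K:=a_K\sum_{w\in K\text{ active}}(Rm-w)-Ra_K\binom{s_K}{2}-\sum_{w\in K}h(w). \tag{7}
$$

Then

$$
V=\sum_K V_K-R\sum_{\{K,K'\}}s_Ks_{K'}\min(a_K,a_{K'}), \tag{8}
$$

where the second sum runs over unordered pairs of distinct blocks.

**Lemma 2 (Block Lemma).** *Let $\kappa=\sqrt{5RS/3}$. Every block $K$ satisfies*

*(a) $V_K\le\kappa\,a_Ks_K$, and*

*(b) $V_K\le S$.*

The computation is carried out in Appendix B.2. Part (b) settles layers with one block. Part (a) ensures that several blocks interfere strongly enough with each other, as we now show.

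Omitting from (8) all terms that involve a block with $V_K\le0$ can only increase the right-hand side. For the remaining blocks let $y_K=V_K/S$, which lies in $(0,1]$ by part (b). By (6) and part (a), any two of them satisfy

$$
R\,s_Ks_{K'}\min(a_K,a_{K'})\ge\frac{5R}{3}(a_Ks_K)(a_{K'}s_{K'})\ge\frac{5R}{3\kappa^2}V_KV_{K'}=S\,y_Ky_{K'} .
$$

Therefore

$$
\frac VS\le\sum_K y_K-\sum_{\{K,K'\}}y_Ky_{K'} .
$$

The right-hand side is affine in each $y_K$, so its maximum over the unit cube is attained at a vertex. At a vertex with $k$ ones it equals $k-\binom k2\le1$. Thus $V\le S$. $\square$

## 3 Consequences for Preemption and the Makespan

**Corollary 1.** *On a single machine, Golden Budget is $1.921$-competitive for the sum of completion times also if preemption is allowed. The same schedule is $\varphi$-competitive for the makespan.*

*Proof.* Preemption does not reduce the offline optimum (1), and the schedule of the algorithm remains feasible. This gives the first statement. Albers and Eckl [1, Section 4] proved that a schedule without idle time which tests exactly the jobs with $u_j\ge\varphi t_j$ is $\varphi$-competitive for the makespan. Golden Budget produces such a schedule. $\square$

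The ratio $\varphi$ is optimal for deterministic makespan minimization [1, 5]. The improved guarantee for the sum of completion times thus costs nothing in the worst-case makespan.

## 4 Conclusion

We have shown that a budget on the total delay caused by a test gives a deterministic 1.921-competitive algorithm for the sum of completion times on one machine with arbitrary testing times. The main open question is whether the lower bound $1.86\ldots$ can be attained, or whether non-uniform tests force a larger deterministic ratio. By Appendix A, noticeable progress on the upper bound requires a different algorithm. In the instance given there, Golden Budget first completes jobs with expensive tests, although jobs with cheaper tests and almost the same upper limit are available. A rule that uses the distribution of the remaining testing times might avoid this.

It would also be interesting to extend the budget rule to weighted jobs and to parallel machines. Our proof uses that each completion lowers $W$ by exactly one and that a test result is known before the next decision is taken, so it covers neither case.

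## Appendix A. A Lower Bound for Golden Budget

**Proposition 2.** *The competitive ratio of Golden Budget for the sum of completion times is larger than $1.9204$.*

*Proof.* As in the lower bound of [5], the long jobs are revealed first. Let $n$ be a multiple of $100$, and put $b=(2n+1)/5$ and $z=b/(0.76n)$. Choose $\varepsilon>0$ so small that $(z-\varepsilon)(0.76n+1)>b$. The instance has three groups of jobs, all of which belong to $T$.

| Group | Number of jobs | $t_j$ | $u_j$ | $p_j$ |
|---|---|---|---|---|
| 1 | $0.24n$ | $1/\varphi$ | $1$ | $1$ |
| 2 | $0.42n$ | $z-\varepsilon$ | $1+\varepsilon$ | $1+\varepsilon$ |
| 3 | $0.34n$ | $z$ | $1+\varepsilon$ | $0$ |

The algorithm first raises the level to $1$ and the budget to $b$. No test fits into the budget while $W>0.76n$, so Rule 2 tests and executes all of group 1. Rule 1 then tests and defers all of group 2, and afterwards completes group 3. Group 2 is executed last.

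Let $n\to\infty$ and $\varepsilon\to0$, so that $z\to10/19$. Then

$$
\frac{2\,\mathrm{ALG}}{n^2}\to\varphi(1-0.76^2)+2\cdot0.4\cdot0.42+\tfrac{10}{19}(0.76^2-0.42^2)+0.42^2>1.40701,
$$

$$
\frac{2\,\mathrm{OPT}}{n^2}\to\tfrac{10}{19}+\tfrac{9}{19}\cdot0.66^2<0.73266 .
$$

The quotient of the two limits exceeds $1.9204$. $\square$

## Appendix B. Proofs

### B.1 Proof of Proposition 1

(a) A long job $w$ is executed by Rule 2, so its key at that moment is $L_w$. There are three cases.

- Let $w\in N$. Then $\rho_w\ge\min(t_w,u_w)=L_w$. Since $u_w<\varphi t_w$, we have $u_w\le\varphi L_w$. Hence $c_w\le\varphi wL_w=wL_w+wL_w/\varphi$.
- Let $w$ be tested by Rule 2. Then $u_w=L_w<t_w+p_w$, so $\rho_w=L_w$. Moreover $t_w\le u_w/\varphi$ and $p_w\le u_w$, which gives $c_w\le wL_w+wL_w/\varphi$.
- Let $w$ be tested by Rule 1. Its key after the test is $\rho_w$, so $\rho_w=L_w$. The test adds at most the budget at that time to the objective, and this budget is at most $B_w$. The execution adds $wp_w\le w\rho_w=wL_w$.

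(b) The test and the execution of a short job both take place while $W=w$ and $L=L_w$. The invariant $L\le\sigma_w$ at the time of the test gives $t_w+p_w\le L_w\le u_w$. Hence $\rho_w=t_w+p_w$, and all claims follow.

(c) Among the iterations up to and including the one that tests $w$, consider the last one that applies Rule 2 or Rule 3. Let $v'$ be the value of $W$ at its start. Then $v'\le v$. The budget at the end of this iteration is $B_w$, because only Rule 3 changes the budget.

If the iteration applies Rule 2, then Rule 1 was not applicable to the untested job $w$, so $t_wv'>B_w$. If it applies Rule 3, then the minimality of $\delta$ gives $t_wv'\ge B_w$. In both cases $t_w\ge B_w/v'\ge B_w/v$. $\square$

### B.2 Proof of Lemma 2

A block without active slots has negative value, and both claims hold. So fix a block $K$ with $s_K\ge1$. Let $\lambda$ be the common value of $\lambda(w)$ on $K$, and write $a=a_K=1-b/\lambda$. We have $b<\lambda\le m$ and $0<a<0.6$. The highest slot of $K$ is $\lambda-1$, unless it is $m$, in which case $\lambda=m$.

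For integers $i\ge1$ and $s\ge0$ define

$$
f_i=a\Bigl(RM+\frac R2-\lambda-(R-1)i\Bigr)-h(\lambda-i),\qquad F(s)=\sum_{i=1}^sf_i .
$$

Since $f_i=a\bigl(Rm-(\lambda-i)-R(i-1)\bigr)-h(\lambda-i)$, the number $F(s)$ is the value (7) of a run consisting of the active slots $\lambda-1,\dots,\lambda-s$. Summation gives

$$
F(s)=as\Bigl(RM-\lambda+\frac12\Bigr)-\frac{R-1}{2}as^2-\sum_{i=1}^sh(\lambda-i). \tag{9}
$$

**Step 1: Normal form.** We claim that $V_K\le F(s)$ for some $s\le\min(s_K,\lambda)$. We modify the block without decreasing the expression (7), and let $s$ denote the current number of active slots.

First make the lowest $s$ slots of the block the active ones. Next, as long as $as>b$, delete the lowest slot $w\ge1$. This changes the value by

$$
h(w)+Ras-a\bigl(R(m+1)-w\bigr)\ge(1+R)b-0.6RM=(0.4-0.2R)M>0,
$$

where we used $R(m+1)-1\le RM$.

Now $as\le b$. As long as there is an inactive slot, delete the lowest slot $w$ of the block and activate the lowest inactive slot. In effect every active slot moves up by one, so the value changes by $h(w)-as\ge0$.

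What remains is a run of $s\le\min(s_K,\lambda)$ active slots whose highest slot is $\lambda-1$ or $\lambda$. In the second case, shift the run down by one. This does not decrease (7), because $h$ is non-decreasing. The resulting value is $F(s)$.

It therefore suffices to show that $f_i\le\kappa a$ for all $i\ge1$, and that $F(s)\le S$ for $0\le s\le\lambda$. For both we use the following bound, valid for every $\gamma>0$ by the inequality of arithmetic and geometric means:

$$
\gamma\lambda+\frac ba=\gamma(\lambda-b)+\frac{b^2}{\lambda-b}+(\gamma+1)b\ge(1+\sqrt\gamma)^2\,b. \tag{10}
$$

**Step 2: Proof of part (a).** From $h\ge b$, $i\ge1$ and (10) with $\gamma=1$ we get

$$
\frac{f_i}{a}\le RM+1-\frac R2-4b\le0.321M+0.04=:\kappa_1 .
$$

For a second estimate, note that $0\le(R-1)a\le1/\varphi$. Hence $h(w)\ge b+(R-1)a(w-\varphi b)$ for all real $w$. Inserting this with $w=\lambda-i$ cancels the terms containing $i$, and (10) with $\gamma=R$ gives

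$$
\frac{f_i}{a}\le RM+\frac R2-\Bigl((1+\sqrt R)^2-(R-1)\varphi\Bigr)b\le0.24M+0.961=:\kappa_2 .
$$

Here we used $(1+\sqrt R)^2\ge5.693$ and $(R-1)\varphi\le1.4903$.

It remains to check that $\min(\kappa_1,\kappa_2)\le\kappa$. Since $3/(5R)<0.313$, this follows from the two inequalities below, which are consequences of (5):

$$
\begin{aligned}
S-0.313\,\kappa_1^2&\ge-0.011M^2+0.19M-0.117>0&&\text{for }\tfrac32\le M\le10,\\
S-0.313\,\kappa_2^2&\ge0.003M^2+0.055M-0.406>0&&\text{for }M\ge10 .
\end{aligned}
$$

**Step 3: Proof of part (b) for $\lambda<\varphi b$.** In this case $a<1-1/\varphi<0.382$. By (9), $h\ge b$ and (10) with $\gamma=1$,

$$
F(s)\le a\Bigl(s\,(0.321M+0.5)-\frac{R-1}{2}s^2\Bigr)\le\frac{0.382\,(0.321M+0.5)^2}{2(R-1)}\le0.022M^2+0.067M+0.052 .
$$

Together with (5), this gives $S-F(s)\ge0.133M-0.168$, which is positive for $M\ge\frac32$.

**Step 4: Proof of part (b) for $\lambda\ge\varphi b$.** Let $s\in\{0,\dots,\lambda\}$ maximize $F$. We may assume $F(s)>0$. Put $d=\lambda-1-s\ge-1$.

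Suppose that $d\ge\varphi b$. Then $h(\lambda-i)=(\lambda-i)/\varphi$ for all $i\le s+1$. So $f_1,\dots,f_{s+1}$ is an arithmetic progression with difference $1/\varphi-(R-1)a>0$. Now $F(s)>0$ implies $f_{s+1}>0$, which contradicts the choice of $s$.

Hence $d<\varphi b$, and therefore

$$
\sum_{w=1}^mh(w)-\sum_{i=1}^sh(\lambda-i)=\sum_{w=\lambda}^m\frac w\varphi+bd .
$$

This identity also holds for $d=-1$, because $h(0)=b$. Let $G:=a(RM-\lambda)-b$. The definition of $S$ and (9) yield

$$
2\bigl(S-F(s)\bigr)=(R-\varphi)\Bigl(M^2-\frac14\Bigr)+\frac{\lambda(\lambda-1)}{\varphi}-2b(\lambda-1)+(R-1)as^2-2s\Bigl(G+\frac a2\Bigr).
$$

The last two terms sum to at least $-(G+a/2)^2/((R-1)a)$. Expanding the square, we obtain $2(S-F(s))\ge Q+E$ with

$$
\begin{aligned}
Q&=(R-\varphi)M^2+\frac{\lambda^2}{\varphi}-2b\lambda-\frac{G^2}{(R-1)a},\\
E&=2b-\frac\lambda\varphi-\frac{G}{R-1}-\frac{R-\varphi}{4}-\frac{a}{4(R-1)} .
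\end{aligned}
$$

We show that both terms are non-negative.

*The term $E$.* From $a\lambda=\lambda-b$ we get $G=Ra(M-\lambda)+(R-1)(\lambda-b)-b$. Substituting this gives

$$
E=\Bigl(1.2+\frac{0.4}{R-1}-\varphi\Bigr)M+(M-\lambda)\Bigl(\varphi-\frac{Ra}{R-1}\Bigr)-\frac{R-\varphi}{4}-\frac{a}{4(R-1)} .
$$

The coefficient of $M$ in the first summand exceeds $0.016$. In the second summand, $M-\lambda\ge\frac12$, and the other factor is positive because $a<0.6$. Using (6), we conclude that

$$
\begin{aligned}
E&\ge0.016M+\frac\varphi2-\frac{R-\varphi}{4}-\frac{2R+1}{4(R-1)}\,a\\
&\ge0.016m+0.733-1.315\Bigl(0.6-\frac{0.2}{m}\Bigr)\\
&=0.016m+\frac{0.263}{m}-0.056 .
\end{aligned}
$$

This is positive, since $0.016m+0.263/m\ge2\sqrt{0.016\cdot0.263}>0.12$.

*The term $Q$.* Let $\xi=\lambda/M$. Then $0.64<0.4\varphi\le\xi<1$, and

$$
a=\frac{\xi-0.4}{\xi},\qquad \frac GM=\frac{R\xi-\xi^2-0.4R}{\xi}.
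$$

Because $1/\varphi<0.6181$, we also have

$$
R-\varphi+\frac{\xi^2}{\varphi}=R-1-\frac{1-\xi^2}{\varphi}\ge0.3029+0.6181\xi^2 .
$$

Hence $(R-1)\,\xi(\xi-0.4)\,Q/M^2$ is at least

$$
P(\xi):=0.921\,\xi(\xi-0.4)\bigl(0.6181\xi^2-0.8\xi+0.3029\bigr)-\bigl(1.921\xi-\xi^2-0.7684\bigr)^2 .
$$

Substitute $\xi=0.76+y$ with $-0.12\le y\le0.24$. Then, exactly,

$$
\begin{aligned}
P={}&0.921\,(0.2736+1.12y+y^2)(0.05191456+0.139512y+0.6181y^2)\\
&-(0.11396+0.401y-y^2)^2 .
\end{aligned}
$$

Writing $P=\sum_{k=0}^4 e_ky^k$, the coefficients are

$$
e_0=0.0000948\ldots,\quad e_1=-0.002689\ldots,\quad e_2=0.41459\ldots,\quad e_3=1.56807\ldots,\quad e_4=-0.43072\ldots
$$

The concave function $e_2+e_3y+e_4y^2$ exceeds $0.2$ at $y=-0.12$ and at $y=0.24$, and hence on the whole interval. Therefore

$$
P\ge0.00009-0.0027\,|y|+0.2\,y^2>0,
$$

where the last inequality holds because $0.0027^2<4\cdot0.2\cdot0.00009$.

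Thus $Q\ge0$ and $E\ge0$, so $F(s)\le S$. This completes the proof of the Block Lemma. $\square$
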